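# A Short Proof of the Regret Bound for the Differentiable Linear Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftUCB` is a linear bandit algorithm that draws arms from a softmax over upper confidence bounds, so that the size of the bounds can be trained by gradient ascent. Yang and Toni state the regret bound $4\sqrt2\,\hat\beta\delta\sqrt{Td\log(\alpha+T/d)}$ for the learned size $\hat\beta$ and a parameter $\delta\approx1$. Their argument separates eliminated arms from surviving arms, and it has gaps. We give a short, complete proof that treats all arms alike and improves the factor $4\delta$ to $3$. One entropy inequality bounds the regret of a round by the confidence width of the arm that is played. The original hypotheses are informal, and under some readings the bound is false. We state them precisely and show by example that none can be deleted.

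## 1 Introduction

In a linear bandit, an agent repeatedly chooses among arms whose mean rewards are linear in known features. Upper Confidence Bound (UCB) algorithms play the arm with the most optimistic estimate [2, 3]. Their analysis takes two steps: the regret of a round is at most the length of the played arm's confidence interval, and these lengths have a small sum.

`SoftUCB` [1] replaces the maximum by a softmax. This introduces one new error, the gap between the largest index and the expected index of the played arm. Our observation is that this error can be absorbed. The temperature of `SoftUCB` is at most a small multiple of the largest index, so the gap is at most half of the expected index. In turn, every index is at most the length of its own confidence interval. The usual two steps then apply.

This note contributes the following:

- A self-contained proof of Theorem 1 of [1], with a smaller constant. It uses no lemma of [1] and no elimination argument.
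- An explicit meaning for $\delta\approx1$. The threshold depends on the number of arms and not on the horizon.
- Examples showing which readings of the original statement are false, and a bound for the variants of the algorithm that they rule out.

**Notation**: We write $[K]=\{1,\dots,K\}$ and $\|\mathbf x\|_{\mathbf M}=\sqrt{\mathbf x^\top\mathbf M\mathbf x}$. Logarithms are natural.

## 2 Related work

The only earlier argument for the bound that we know is Appendix D of [1]. Tsai, Tsai and Lin [6] reuse the index and quote the bound. The argument in [1] splits the arms by the sign of their index, bounds the probability of the negative part, and compares the remaining arms with the widest arm. Four of its steps are not justified:

1. A term $1-\delta$ is discarded in every round.
2. The arm with the largest lower confidence bound is treated as having the largest estimated mean.
3. A lower bound $\delta$ on the probability of the surviving arms is used as an upper bound.
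4. The elliptical potential lemma is applied to the widest arm. That lemma controls played arms only, and the width of an unplayed arm can stay constant.

Our proof needs none of these steps.

The closest idea is the *optimism in expectation* of Hamidi and Bayati [4]. They measure optimism from the largest lower confidence bound and show that a constant fraction of full optimism suffices for low regret. Lemma 1 below is an instance of that principle, proved directly without their framework.

The entropy bound on the gap between a maximum and a softmax average is standard; see, for example, [5]. The determinant calculation in Appendix B is the elliptical potential argument of [2, 3]. We include both calculations. What we add is the observation that the temperature rule of `SoftUCB` lets the entropy error be absorbed.

## 3 Problem setting

There are $K\ge2$ arms with features $\mathbf x_i\in\mathbb R^d$, where $\|\mathbf x_i\|_2\le L$. In round $t\in[T]$ the agent draws an arm $i_t$ with probabilities $p_{i,t}$ determined by the past. It receives a reward $y_t\in[0,1]$ with mean $\mu_{i_t}$, where $\mu_i=\mathbf x_i^\top\boldsymbol\theta\in[0,1]$. With $\mu_*=\max_i\mu_i$, the regret is
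$$
R_T=\sum_{t=1}^T\mathbb E[r_t],\qquad r_t=\sum_{i=1}^Kp_{i,t}(\mu_*-\mu_i).
$$

For a regularizer $\alpha>0$, the data available before round $t$ define
$$
\mathbf V_t=\alpha\mathbf I+\sum_{s<t}\mathbf x_{i_s}\mathbf x_{i_s}^\top,\qquad
\hat\mu_{i,t}=\mathbf x_i^\top\mathbf V_t^{-1}\sum_{s<t}\mathbf x_{i_s}y_s,\qquad
w_{i,t}=\|\mathbf x_i\|_{\mathbf V_t^{-1}}.
$$

**Confidence constraint.** A number $\beta\ge0$ satisfies the confidence constraint in round $t$ if
$$
|\hat\mu_{i,t}-\mu_i|\le\beta w_{i,t}\qquad\text{for all }i\in[K].\tag{1}
$$

## 4 Algorithms

We recall `SoftUCB` and bound its regret in one round. We then describe the role of training and state the theorem.

### 4.1 Differentiable Algorithm

The index of [1] is the height of an arm's upper confidence bound above the largest lower confidence bound:
$$
S_{i,t}=\hat\mu_{i,t}+\beta w_{i,t}-B_t,\qquad B_t=\max_j\,(\hat\mu_{j,t}-\beta w_{j,t}).
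$$
Put $M_t=\max_iS_{i,t}\ge0$ and $\mathcal L_t=\{i:S_{i,t}<0\}$. The algorithm samples with
$$
p_{i,t}=\frac{\exp(\gamma_tS_{i,t})}{\sum_j\exp(\gamma_tS_{j,t})}.
$$
For a parameter $\delta\in(0,1)$, the coldness $\gamma_t\in[0,\infty]$ obeys
$$
\gamma_t\ge\frac1{M_t}\log\frac{\delta\max\{1,|\mathcal L_t|\}}{1-\delta}.\tag{2}
$$
If $M_t=0$, we read this as $\gamma_t=\infty$, meaning uniform sampling among the arms of largest index.

When $\mathcal L_t\ne\emptyset$, Eq. 2 is exactly the condition of [1]. When $\mathcal L_t=\emptyset$, the formula of [1] contains $\log0$, and we complete it by counting $|\mathcal L_t|$ as $1$. The experiments in [1] instead sample uniformly in such rounds. Section 5 treats that variant.

**Lemma 1.** *Let $\delta\ge K^3/(K^3+1)$. In any round in which Eqs. 1 and 2 hold,*
$$
r_t\le3\beta\sum_{i=1}^Kp_{i,t}w_{i,t}.
$$
Appendix A gives the proof.

### 4.2 Training Settings

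In the offline setting, $\hat\beta$ is computed from $N$ training runs and then held fixed in a fresh run. We condition on the training runs, so $\hat\beta\ge0$ is a constant.

The training problem of [1] imposes Eq. 1 as a constraint, and the proof there assumes that $\hat\beta$ satisfies it in every round. We use no other property of $\hat\beta$, and we also account for rounds in which the constraint fails.

### 4.3 Theoretical Analysis

**Theorem 1.** *Run `SoftUCB` with $\beta=\hat\beta$ and $K^3/(K^3+1)\le\delta<1$. Put $\kappa=L^2/\alpha$, and let $F$ be the expected number of rounds in which Eq. 1 or Eq. 2 fails. Then*
$$
R_T\le3\hat\beta\sqrt{(1+\kappa)\,Td\log\Big(1+\frac{\kappa T}d\Big)}+F.\tag{3}
$$
*In particular, if Eqs. 1 and 2 hold in every round and $\alpha\ge\max\{1,L^2\}$, then*
$$
R_T\le3\sqrt2\,\hat\beta\sqrt{Td\log\Big(\alpha+\frac Td\Big)}
\le4\sqrt2\,\hat\beta\delta\sqrt{Td\log\Big(\alpha+\frac Td\Big)}.\tag{4}
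$$
Appendix B gives the proof.

The last expression in Eq. 4 is the bound of [1]. That expression does not involve $L$, so it presupposes a normalization. Ours includes the unit features and $\alpha=1$ of the synthetic experiments in [1], and Eq. 3 covers every other scaling. If Eq. 2 always holds and Eq. 1 holds throughout the run with probability at least $1-\varepsilon$, then $F\le\varepsilon T$.

## 5 Examples

This section is not needed for Theorem 1. It explains why the informal hypotheses of [1] have to be made precise.

Take $d=2$, $K\ge3$, noiseless rewards, and
$$
\mathbf x_1=\mathbf e_1,\qquad\mathbf x_2=\mathbf 0,\qquad\mathbf x_3=\dots=\mathbf x_K=\mathbf e_2,\qquad\boldsymbol\theta=(1,a)^\top,\quad 0\le a<1.
$$
We prescribe $\hat\beta$ directly, since the theorem of [1] puts no condition on the training parameters and its proof uses only Eq. 1. For $\alpha=\hat\beta=1$, the claimed bound is at most $8\sqrt{T\log(1+T/2)}$.

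**Proposition 1.** *For $\alpha=\hat\beta=1$, Eq. 1 always holds on this instance. Moreover:*

*(i) Let $a=3/4$, $\delta\in(1/2,1)$ and $K\ge2+2T\delta/(1-\delta)$. If Eq. 2 holds with equality whenever $\mathcal L_t\neq\emptyset$, then $R_T\ge T/8$, whatever coldness is used in the other rounds.*

*(ii) Let $a=0$ and $K\ge2T$. If $\gamma_t=0$ whenever $\mathcal L_t=\emptyset$, then $R_T\ge T/2$ for every $\delta$.*

*(iii) With other values of $\hat\beta$ or $\alpha$, the bound of [1] can fail if either Eq. 1 or the normalization is omitted.*

Appendix C gives the proof. By (i), no threshold for $\delta$ works for all $K$: fixing a large $T$ shows that $1-\delta=O(1/K)$ is necessary. By (ii), the bound of [1] is false for the variant that samples uniformly while $\mathcal L_t$ is empty. In both situations the following bound still holds.

**Proposition 2.** *Let $\delta\ge2/3$ and $\alpha\ge\max\{1,L^2\}$. Suppose that Eq. 1 holds in every round and that Eq. 2 holds whenever $\mathcal L_t\ne\emptyset$. Then*
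$$
R_T\le2\sqrt2\,(1+\sqrt K)\,\hat\beta\sqrt{Td\log\Big(\alpha+\frac Td\Big)}.
$$

Appendix D gives the proof. Proposition 1, with $K$ proportional to $T$, shows that the factor $\sqrt K$ is necessary here up to a logarithm.

## 6 Conclusion

Under the confidence constraint and with $\delta$ close to $1$, `SoftUCB` obeys the one-round regret bound of UCB with the constant $2$ replaced by $3$. The regret bound of [1] follows by summation. We do not prove that gradient ascent returns a $\hat\beta$ satisfying the constraint, which is assumed in [1] as well. The best threshold for $1-\delta$, between the orders $K^{-3}$ and $K^{-1}$, is also left open.

## Appendix A

*Proof of Lemma 1.* Drop the subscript $t$, and write $\bar S=\sum_ip_iS_i$ and $\bar w=\sum_ip_iw_i$. By Eq. 1, we have $\mu_*\le B+M$ and $\mu_i\ge B+S_i-2\beta w_i$. Hence
$$
r\le(M-\bar S)+2\beta\bar w.\tag{5}
$$

Suppose $\gamma<\infty$. Since $\delta/(1-\delta)\ge K^3$, Eq. 2 gives $\gamma M\ge3\log K>0$. Also $p_i\le e^{-\gamma(M-S_i)}$, and a distribution on $K$ points has entropy at most $\log K$. Therefore
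$$
\gamma(M-\bar S)\le\sum_ip_i\log\frac1{p_i}\le\log K\le\frac{\gamma M}3.
$$
This rearranges to $M-\bar S\le\bar S/2$. The same holds when $\gamma=\infty$, since then $\bar S=M\ge0$.

Finally, $B\ge\hat\mu_i-\beta w_i$ gives $S_i\le2\beta w_i$ for every $i$. Thus $M-\bar S\le\beta\bar w$, and Eq. 5 yields $r\le3\beta\bar w$. ∎

## Appendix B

*Proof of Theorem 1.* Put $u_t=w_{i_t,t}^2$, so that $0\le u_t\le\kappa$. The rank-one update gives $\det\mathbf V_{t+1}=(1+u_t)\det\mathbf V_t$. The AM–GM inequality for the eigenvalues gives $\det\mathbf V_{T+1}\le(\alpha+TL^2/d)^d$. Since $u\le(1+u)\log(1+u)$ for $u\ge0$,
$$
\sum_{t=1}^Tu_t\le(1+\kappa)\log\frac{\det\mathbf V_{T+1}}{\alpha^d}\le(1+\kappa)\,d\log\Big(1+\frac{\kappa T}d\Big).\tag{6}
$$

Use Lemma 1 in the rounds where Eqs. 1 and 2 hold, and $r_t\le1$ in the others. Given the past, $w_{i_t,t}$ has mean $\sum_ip_{i,t}w_{i,t}$. By Cauchy–Schwarz,
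$$
R_T\le3\hat\beta\,\mathbb E\sum_{t=1}^Tw_{i_t,t}+F\le3\hat\beta\,\mathbb E\sqrt{T\sum_{t=1}^Tu_t}+F.
$$
Inserting Eq. 6 proves Eq. 3. Eq. 4 follows from $F=0$, $\kappa\le1\le\alpha$ and $4\delta\ge32/9>3$. ∎

*Remark.* The pseudocode of [1] starts with one uniform round. This exception alone does not affect the last bound in Eq. 4. Since $\hat\mu_{i,1}=0$, Eq. 1 gives $r_1\le\mu_*\le\hat\beta$, which settles $T=1$. For $T\ge2$, the two bounds in Eq. 4 differ by at least $\frac59\hat\beta\sqrt{4\log3}\ge\hat\beta$, which pays for the first round.

## Appendix C

*Proof of Proposition 1.* After $n$ plays in direction $\mathbf e_j$, the estimation error in that direction is $\theta_j/(n+1)$ and the width is $(n+1)^{-1/2}$. For arm 2, both are zero. So Eq. 1 holds.

(i) Put $\rho=\delta/(1-\delta)>1$. Suppose arm 1 has not yet been played, and arms $3,\dots,K$ have been played $n$ times in total. The confidence interval of arm 1 is $[-1,1]$, and that of arm 2 is $\{0\}$. The other intervals have endpoints
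$$
\frac{3n}{4(n+1)}\pm\frac1{\sqrt{n+1}}.
$$

- For $n=0,1,2$, the upper endpoint is at least $1$. Hence $p_{1,t}\le p_{3,t}$.
- For $n\ge3$, the lower endpoint lies in $(0,1)$. Hence $\mathcal L_t=\{2\}$ and $S_{3,t}>0$, so $p_{1,t}/p_{3,t}\le e^{\gamma_tM_t}=\rho$.

In both cases $p_{1,t}\le\rho/(K-2)\le1/(2T)$. By a union bound, with probability at least $1/2$ arm 1 is never played. Every other arm has gap at least $1/4$, so $R_T\ge T/8$.

(ii) Until arm 1 is played, all estimates are zero. Thus $S_{i,t}=w_{i,t}\ge0$, the set $\mathcal L_t$ is empty, and $p_{1,t}=1/K\le1/(2T)$. With probability at least $1/2$ arm 1 is never played, and every other arm has gap $1$.

(iii) Take $a=0$. Arms 1 and 3 have the same index in round 1, so $R_T\ge1/2$ for all parameter values. With $\alpha=1$ and $\hat\beta\to0$, the claimed bound tends to zero. With $\hat\beta=1$, $\alpha=1/2$ and $T=1$, Eq. 1 holds and the claimed bound equals zero. ∎

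## Appendix D

*Proof of Proposition 2.* Use the notation of Appendix A. We first show that $\bar S\ge0$. This is clear if $\mathcal L=\emptyset$ or $\gamma=\infty$. Otherwise Eq. 2 gives $e^{\gamma M}\ge2|\mathcal L|\ge2$. Since $ze^z\ge-1/e$ for all real $z$,
$$
\sum_i\gamma S_ie^{\gamma S_i}\ge\gamma Me^{\gamma M}-\frac{|\mathcal L|}e\ge\Big(2\log2-\frac1e\Big)|\mathcal L|>0.
$$

Let $v=\sum_ip_iw_i^2$, so that $\bar w\le\sqrt v$. An arm $j$ of largest index has $p_j\ge1/K$, and hence $M\le2\hat\beta w_j\le2\hat\beta\sqrt{Kv}$. Eq. 5, which uses only Eq. 1, now gives
$$
r_t\le2\hat\beta(1+\sqrt K)\sqrt{v_t}.
$$
Since $\mathbb E v_t=\mathbb E u_t$, Cauchy–Schwarz and Eq. 6 give $\sum_t\mathbb E\sqrt{v_t}\le\sqrt{2Td\log(\alpha+T/d)}$. Summing the bound on $r_t$ completes the proof. ∎
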